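# Learning Where to Place Guard Pages against Heartbleed: Near-Optimal Regret under Additive Penalties

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we ask how fast a defender can learn where to place guard pages in the Heartbleed model of Zhu, Hu and Liu. The heap has $n$ pages, an adaptive attacker reads intervals of pages, and the defender observes one aggregate utility per cycle. For a known additive response-time penalty, we give an algorithm whose expected regret over $T$ cycles, against the best placement of at most $k$ guards, is $\tilde O(\sqrt{knT})$. It deploys at most $k$ guards in expectation in each cycle. The bound is optimal up to logarithmic factors in $n$ and $T$ when $n\ge8$ and $T\ge kn$, whereas linear bandit methods give $\tilde O(n\sqrt{kT})$. If exactly $k$ guards must be deployed, we obtain $\tilde O(k\sqrt{nT})$. Both bounds follow from a theorem on bandit shortest paths with Monge costs, in which the number of vertices takes the place of the number of edges.

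**General Terms:** Algorithms, security, theory

**Keywords:** Adaptive cyber defense, guard pages, bandit feedback, Monge property

## 1. INTRODUCTION

A buffer over-read attack such as Heartbleed makes a server return a contiguous stretch of its memory. The server can catch the request by guarding a page inside that stretch, but every guard slows the service. A good placement depends on the requests, which the defender does not know in advance and which the attacker may change.

Zhu, Hu and Liu [15] use this situation to motivate two reinforcement learning algorithms that observe only the utilities of the deployed defenses. Their algorithms treat the defenses as an unstructured list, and their guarantees are asymptotic. For a heap of $n$ pages, the list has $2^n$ entries.

In this paper, we ask how much the contiguity of an over-read helps the defender to learn. Guards interact, because a request that touches two of them is caught only once. The utilities therefore have about $n^2/2$ degrees of freedom, one for each interval, even when only two guards are deployed. We show that, under an additive penalty, the defender pays for only about $n$ of them.

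**Contributions.** The notation $\tilde O$ hides logarithmic factors in $n$ and $T$.

- We first propose the uncrossing reinforcement learning algorithm. For a known additive penalty and any adaptive attacker, its expected regret against placements of at most $k$ guards is $\tilde O(\sqrt{knT})$. With exactly $k$ guards in every cycle, it is $\tilde O(k\sqrt{nT})$. The algorithm never enumerates the defenses.
- We then prove a lower bound of order $\sqrt{knT}$ for $n\ge8$ and $T\ge kn$. For $T\ge n^2$, the optimal regret against all $2^n$ defenses is thus $n\sqrt T$ up to logarithmic factors. We also show that additivity cannot be dropped. With exactly two guards, a general known penalty and $T\ge n^6$, the regret can be of order $n\sqrt T$.

## 2. RELATED WORK

The number of caught requests is a coverage function of the guard set. Bandit algorithms for submodular maximization compete with a $1-1/e$ fraction of the optimum [14]. For a class containing coverage functions, Pasteris et al. [13] do so with regret $\tilde O(\sqrt{knT})$. In contrast, we compete with the optimum itself.

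It is known that stabbing weighted intervals is a shortest path problem with Monge costs [1]. The graph has order $n^2$ edges. Linear bandit algorithms [3] give regret $\tilde O(\sqrt{|E|T\log|\mathcal X|})$ for edge set $E$ and path set $\mathcal X$. Maiti et al. [11] attain this bound efficiently and with high probability against adaptive adversaries. For guard placement the bound is $\tilde O(n\sqrt{kT})$, the best that we know of for the exact optimum. One can also pass to a convex relaxation, as is done for submodular minimization in [6], but general bounds for convex bandits grow at least linearly in the dimension.

Several of our tools are borrowed. We use entropic mirror descent on flows [9] and the optimality of the monotone coupling for Monge costs [7]. For guard pages, that coupling is systematic sampling [10]. Estimating edge costs up to vertex terms from aggregate feedback, with a shift that makes the estimates nonnegative, follows [8, 11]. The logarithmic damping of the estimates is a form of implicit exploration [12]. The idea of building a surrogate loss from the learner's current distribution appears in [4]. Our lower bounds follow the pattern of [2, 5].

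The new ingredient is the randomized uncrossing in Lemmas 4.2 and 4.3. It yields a lower bound on every edge cost that can be estimated with nearly linear total variance, and the savings from uncrossing pay for the required exploration.

## 3. PROBLEM FORMULATION

### 3.1 The system model

The pages are $1,\dots,n$, with $n\ge2$. A defense $d$ is a set of guarded pages. A request reads an interval $[l,r]$ of pages and is caught if this interval meets $d$. An attack $a$ lists the normalized numbers of requests in one defense cycle, so that $a[l,r]\ge0$ and $|a|\triangleq\sum a[l,r]\le1$. The defender minimizes

$$U(d,a)=c(d)-I(a,d),\qquad I(a,d)\triangleq\sum_{[l,r]\cap d\ne\emptyset}a[l,r].$$

The count $I$ is described only informally in [15]. We take it to be the amount caught, so that minimizing $U$ rewards detection. Except in Proposition 5.1, the penalty is *additive*: $c(d)=\sum_{i\in d}c_i$ with known $c_i\in[0,1]$.

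### 3.2 The objective of the defender

At each time instant $t=1,\dots,T$, the players choose $d(t)$ and $a(t)$ simultaneously. The attacker may use the whole past and may know the defender's algorithm. The defender knows $T$ and observes only $U(d(t),a(t))$. For $1\le k\le n$, let

$$\mathrm{Reg}_k(T)\triangleq\mathbb E\Big[\sum_{t=1}^TU(d(t),a(t))-\min_{|d|\le k}\sum_{t=1}^TU(d,a(t))\Big].$$

We write $\mathrm{Reg}^=_k(T)$ when both the deployed defenses and the comparator must have exactly $k$ guards.

### 3.3 Defenses as paths

Consider the graph on $0,\dots,n+1$ with all edges $(i,j)$, $i<j$. Identify $d$ with the path from $0$ to $n+1$ whose interior vertices are the guards. Give the edge $(i,j)$ the cost

$$g(i,j)\triangleq\sum_{i<l\le r<j}a[l,r]+(1-|a|)\mathbf 1\{i=0\}.\tag{1}$$

A request is missed exactly when it lies strictly between two consecutive vertices of the path. Hence the path has cost $1-I(a,d)\in[0,1]$, which the defender can compute from the observed utility.

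Call two edges $(i,j)$ and $(i',j')$ *nested* if $i<i'<j'<j$. *Uncrossing* replaces them by $(i,j')$ and $(i',j)$. A cost function is *Monge* if every nested pair satisfies

$$g(i,j')+g(i',j)\le g(i,j)+g(i',j').\tag{2}$$

The costs (1) are Monge: the right side of (2) exceeds the left side by the weight of the requests with $i<l\le i'$ and $j'\le r<j$.

## 4. UNCROSSING REINFORCEMENT LEARNING ALGORITHM

In this section, we work on a general graph with vertices $0,\dots,N+1$ and edge set $E\subseteq\{(i,j):i<j\}$. Paths run from $0$ to $N+1$. A *flow* is a nonnegative unit flow from $0$ to $N+1$, or equivalently a mixture of paths. For a flow $\mu$, let $y_v(\mu)$ be the amount passing through $v$, with $y_0=y_{N+1}=1$. Let $|\mu|\triangleq\sum_e\mu(e)=1+\sum_{v=1}^Ny_v$.

**Assumption 4.1.** *The graph and the integer $1\le k\le N$ satisfy:*

*(A1) Every vertex and every edge lies on a path.*

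*(A2) Uncrossing two nested edges of $E$ gives edges of $E$.*

*(A3) There is a known flow $\mu_1$ with $|\mu_1|\le k+1$ and $\mu_1(e)\ge(N+2)^{-2}$ for all $e\in E$.*

**Assumption 4.2.** *At time $t$, a path $P$ has loss $g_t(P)+c(P)$, where both terms are sums over the edges of $P$. The function $g_t$ is Monge, has all path sums in $[0,1]$, and is fixed before the defender's path $P_t$ is drawn. The function $c$ is known and has the form $c(i,j)=c_j\in[0,1]$, with $c_{N+1}=0$. The defender observes $g_t(P_t)$.*

### 4.1 Algorithm

The defender maintains a flow $\mu$ but deploys a partly uncrossed flow $p$, which visits every vertex with the same probability. The parameters are

$$\rho\triangleq\frac1{T(N+2)^2},\qquad\Lambda\triangleq3+2\log\frac{k+1}\rho,\qquad\theta\triangleq\frac1{3\Lambda},$$

$$H\triangleq5(k+1)\log(N+2),\qquad V\triangleq50(N+1)\Lambda^2,\qquad\eta\triangleq\sqrt{H/(VT)}.$$

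Notice that $\eta\le1/2$. Let $\mathcal K$ be the set of flows with $|\mu|\le k+1$ and $y_v(\mu)\ge\rho$ for all $v$. It contains $\mu_1$.

*The staircase.* Fix a strictly positive $\mu\in\mathcal K$ and put $L=|\mu|$. Divide $[0,L)$ into consecutive intervals $A_0,\dots,A_N$ with $|A_i|=y_i$. Divide it again into consecutive intervals $B_1,\dots,B_{N+1}$ with $|B_j|=y_j$. Define $\alpha(z)$ and $\beta(z)$ by $z\in A_{\alpha(z)}\cap B_{\beta(z)}$. The staircase is

$$\sigma(i,j)\triangleq|A_i\cap B_j|.$$

It has at most $2N+1$ nonzero entries.

*Randomized uncrossing.* For an edge $e=(i,j)$, draw $s\in A_i$ and $s'\in B_j$ uniformly and independently. Then draw $z$ uniformly between $s$ and $s'$. Let

$$R_e,\quad C_e,\quad Z_e\qquad\text{be the laws of}\qquad(i,\beta(z)),\quad(\alpha(z),j),\quad(\alpha(z),\beta(z)).$$

Put $R_\mu\triangleq\sum_e\mu(e)R_e$, and define $C_\mu$ and $Z_\mu$ likewise. The deployed flow is

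$$p\triangleq(1-\theta)\sigma+\theta(R_\mu+C_\mu-Z_\mu).\tag{3}$$

*The estimate.* After deploying a path $P$ and observing its cost $h\in[0,1]$, the defender computes, for every $e=(i,j)\in E$,

$$X(e)\triangleq\sum_{f\in P}\frac{hR_e(f)+hC_e(f)+(1-h)Z_e(f)}{p(f)}+(1-h)\frac{\mathbf 1\{i\in P\}}{y_i}\ \ge0.\tag{4}$$

The procedure is stated in Algorithm 1, where $D(\phi\|w)\triangleq\sum_e\big(\phi(e)\log\frac{\phi(e)}{w(e)}-\phi(e)+w(e)\big)$.

**Algorithm 1: Uncrossing reinforcement learning algorithm**

```
1  for t = 1, ..., T do
2      compute p_t from μ_t by (3);
3      draw P_t: start at 0 and move from i to j with prob. p_t(i,j)/y_i;
4      deploy P_t, observe h = g_t(P_t), and compute X_t by (4);
5      ĝ_t(e) ← (1/η) log(1 + η X_t(e)) − 2 + c(e)   for all e;
6      w_t(e) ← μ_t(e) exp(−η ĝ_t(e))                for all e;
7      μ_{t+1} ← argmin of D(φ ‖ w_t) over φ in K;
```

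All iterates are strictly positive, since $\mathcal K$ contains a strictly positive vector. An iteration evaluates $O(N^3)$ elementary integrals and solves one convex program in $|E|$ variables. We analyze the algorithm in exact arithmetic.

### 4.2 Analysis

Assumptions 4.1 and 4.2 hold throughout. The four lemmas concern one iteration, with a strictly positive $\mu\in\mathcal K$ and a cost function $g$. The first is classical [7]. We prove it because the edge set is restricted.

**Lemma 4.1.** *The staircase $\sigma$ is a flow on $E$. It minimizes $\langle\phi,g\rangle$ among the flows $\phi$ with $y(\phi)=y(\mu)$.*

**Proof:** Among the minimizers, choose one that also minimizes $\sum\phi(i,j)(j-i)^2$. Suppose its support contains a nested pair. By (A2), we can uncross a small amount of flow. This preserves $y$, does not increase the cost, and decreases the second objective by $2(i'-i)(j-j')$ per unit moved. So there is no nested pair.

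Regard $\phi$ as an array. For any $i$ and $j$, it then vanishes on one of the quadrants $\{\le i\}\times\{>j\}$ and $\{>i\}\times\{\le j\}$. Its mass on $\{\le i\}\times\{\le j\}$ is therefore $\min\{\sum_{v=0}^iy_v,\sum_{v=1}^jy_v\}$. The same holds for $\sigma$, so $\phi=\sigma$. •

The next lemma shows that the random points $z$ do not overload the staircase, and that the laws attached to one vertex have a small common envelope.

**Lemma 4.2.** *It holds that*

$$Z_\mu\le\Lambda\sigma,\qquad\sum_f\max_eR_e(f)\le(N+1)\Lambda,\qquad\sum_f\max_eC_e(f)\le(N+1)\Lambda.$$

**Proof:** We establish two claims.

*Claim 1:* $Z_\mu\le\Lambda\sigma$.

Let $m$ be the measure on $[0,L)^2$ with density $\mu(i,j)/(y_iy_j)$ on $A_i\times B_j$. Its marginals are Lebesgue measure, and its density is at most $1/\rho$. The $\mu$-weighted sum of the laws of $z$ has density

$$\nu(z)=\int\frac{\mathbf 1\{z\text{ is between }s\text{ and }s'\}}{|s-s'|}\,dm=\int_0^\infty\frac{F(r)}{r^2}\,dr,$$

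where $F(r)$ is the $m$-measure of the pairs that enclose $z$ and satisfy $|s-s'|\le r$.

These pairs lie in two triangles of total area $r^2$, so $F(r)\le r^2/\rho$. They satisfy $|s-z|\le r$, so $F(r)\le2r$. Also $F(r)\le L$. Apply these three bounds on $(0,\rho)$, $(\rho,L)$ and $(L,\infty)$, respectively. We get

$$\nu(z)\le2+2\log(L/\rho)\le\Lambda.$$

Integrating over $A_i\cap B_j$ proves the claim.

*Claim 2:* For each $i$, $\sum_{j'}\max_jR_{(i,j)}(i,j')\le\Lambda$.

Fix $s\in A_i$. For every $s'$,

$$\mathbb P(z\in B_{j'}\mid s,s')\le\kappa_{j'}(s)\triangleq\frac{|B_{j'}|}{|B_{j'}|+\mathrm{dist}(s,B_{j'})}.$$

We sum $\kappa_{j'}(s)$ over $j'$. The interval containing $s$ contributes $1$. For the intervals to its right, let $r_1<r_2<\cdots$ be the distances from $s$ to their right endpoints. These distances lie in $[\rho,L]$. The first interval contributes at most $1$. For $q\ge2$, the $q$-th contributes $(r_q-r_{q-1})/r_q\le\log(r_q/r_{q-1})$. The left side is symmetric. Hence

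$$\sum_{j'}\kappa_{j'}(s)\le3+2\log(L/\rho)\le\Lambda.$$

The law of $s$ does not depend on $j$, so $\max_jR_{(i,j)}(i,j')\le\mathbb E\,\kappa_{j'}(s)$. This proves the claim.

The law $R_e$ charges only pairs with the same tail as $e$. Summing Claim 2 over $i$ therefore gives the second inequality. Exchanging tails and heads gives the third. •

Define the surrogate cost $\tilde g(e)\triangleq\langle R_e+C_e-Z_e,g\rangle$. The following lemma is the central step. The surrogate underestimates every edge, and yet the true cost of the deployed flow is at most the surrogate cost of $\mu$.

**Lemma 4.3.** *The laws $R_e$, $C_e$ and $Z_e$ are supported on $E$, and:*

*(i) $\tilde g(e)\le g(e)$ for all $e\in E$;*

*(ii) $p$ is a flow, $y(p)=y(\mu)$, and $p\ge\theta(R_\mu+C_\mu+Z_\mu)$;*

*(iii) $\langle p,g\rangle\le\langle\mu,\tilde g\rangle$.*

**Proof:** Let $e=(i,j)$ and abbreviate $\alpha=\alpha(z)$, $\beta=\beta(z)$. Almost surely $\sigma(\alpha,\beta)>0$, so $(\alpha,\beta)\in E$ by Lemma 4.1. If $s<z<s'$, then $i\le\alpha<\beta\le j$. If $s'<z<s$, then $\alpha\le i<j\le\beta$.

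When $\alpha=i$ or $\beta=j$, the edges $(i,\beta)$ and $(\alpha,j)$ are $e$ and $(\alpha,\beta)$ in some order. Otherwise they are the uncrossing of these two nested edges. In both cases they belong to $E$, and

$$g(i,\beta)+g(\alpha,j)-g(\alpha,\beta)\le g(e).$$

Taking expectations proves (i).

The array $R_e+C_e-Z_e$ has the same row and column sums as the unit mass at $e$. So $p$ has the same row and column sums as $\mu$. By Lemma 4.2, $2\theta Z_\mu\le\frac23\sigma\le(1-\theta)\sigma$. Substituting in (3) gives the inequality in (ii). In particular $p\ge0$, so $p$ is a flow.

Lemma 4.1 now applies to $p$ and gives

$$\langle\sigma,g\rangle\le\langle p,g\rangle=(1-\theta)\langle\sigma,g\rangle+\theta\langle\mu,\tilde g\rangle.$$

It follows that $\langle\sigma,g\rangle\le\langle\mu,\tilde g\rangle$. Substituting this in the right side proves (iii). •

We next show that the surrogate can be estimated, up to a potential, with a second moment that is nearly linear in $N$.

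**Lemma 4.4.** *There is a function $b$ on the vertices such that, for all $e=(i,j)\in E$,*

$$\mathbb E X(e)=\tilde g(e)+b(j)-b(i)+2.$$

*Furthermore, $\sum_e\mu(e)\,\mathbb EX(e)^2\le33(N+1)\Lambda^2$.*

**Proof:** The walk uses the edge $f$ with probability $p(f)$ and the vertex $v$ with probability $y_v$. Given $v\in P$, let $b^-(v)$ and $b(v)$ be the expected $g$-costs of the parts of $P$ before and after $v$. By the Markov property,

$$\mathbb E[h\mid(u,v)\in P]=b^-(u)+g(u,v)+b(v),\qquad\mathbb E[h\mid i\in P]=b^-(i)+b(i).$$

By Lemma 4.3(ii), $p$ is positive on the supports of $R_e$, $C_e$ and $Z_e$. Using the row and column sums of $R_e+C_e-Z_e$, we find that the sum in (4) has mean $1+b^-(i)+\tilde g(e)+b(j)$. The last term of (4) has mean $1-b^-(i)-b(i)$. This proves the first statement.

For the second, bound $h$ and $1-h$ by $1$ in (4), and consider the four resulting terms separately.

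At most one edge of $P$ leaves a given vertex, so at most one $f\in P$ has $R_e(f)>0$. By Lemmas 4.2 and 4.3(ii),

$$\sum_e\mu(e)\,\mathbb E\Big(\sum_{f\in P}\frac{R_e(f)}{p(f)}\Big)^2=\sum_{f:\,p(f)>0}\frac{\sum_e\mu(e)R_e(f)^2}{p(f)}\le\frac1\theta\sum_f\max_eR_e(f)\le3(N+1)\Lambda^2.$$

The same bound holds for $C_e$.

Since $Z_e$ is a probability vector supported on the staircase, Jensen's inequality gives

$$\sum_e\mu(e)\,\mathbb E\Big(\sum_{f\in P}\frac{Z_e(f)}{p(f)}\Big)^2\le\sum_{f:\,Z_\mu(f)>0}\frac{Z_\mu(f)}{p(f)}\le\frac{2N+1}\theta\le2(N+1)\Lambda^2.$$

The vertex term contributes $\sum_{(i,j)}\mu(i,j)/y_i=N+1\le(N+1)\Lambda^2/9$. The square of a sum of four terms is at most four times the sum of their squares, and $4(3+3+2+\frac19)<33$. •

The following theorem bounds the regret in terms of the number of vertices, however many edges the graph has.

**Theorem 4.1.** *Let Assumptions 4.1 and 4.2 hold, and let $\mathcal P_k$ be the set of paths with at most $k$ interior vertices. Then Algorithm 1 satisfies*

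$$\mathbb E\Big[\sum_{t=1}^T(g_t+c)(P_t)-\min_{P\in\mathcal P_k}\sum_{t=1}^T(g_t+c)(P)\Big]\le33\Lambda\sqrt{(k+1)(N+1)T\log(N+2)}.$$

*Given the past, each $P_t$ has at most $k$ interior vertices in expectation.*

**Proof:** The last statement follows from $y(p_t)=y(\mu_t)$ and $\mu_t\in\mathcal K$.

Let $\mathbb E_t$ denote expectation given the past and $g_t$, and put $r_t(e)\triangleq\mathbb E_tX_t(e)-2+c(e)$. The potential $b$ of Lemma 4.4 contributes the same amount to every flow. Also $\langle p_t,c\rangle=\langle\mu_t,c\rangle$, because $c(i,j)$ depends only on $j$. Parts (i) and (iii) of Lemma 4.3 thus give, simultaneously for all flows $\phi$,

$$\mathbb E_t(g_t+c)(P_t)-\langle\phi,g_t+c\rangle\le\langle\mu_t-\phi,r_t\rangle.\tag{5}$$

Let $P^*$ be the best path of $\mathcal P_k$ in hindsight, and take $\phi=(1-\frac1T)\mathbf 1_{P^*}+\frac1T\mu_1\in\mathcal K$. Path losses are nonnegative and $\langle\mu_1,g_t+c\rangle\le k+1$. So the total loss of $\phi$ exceeds that of $P^*$ by at most $k+1$. Sum (5) over $t$ and split the right side as

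$$\sum_t\langle\mu_t-\phi,\hat g_t\rangle+\sum_t\langle\mu_t,r_t-\hat g_t\rangle+\Big\langle\phi,\sum_t(\hat g_t-r_t)\Big\rangle.\tag{6}$$

*The first term.* Direct calculation gives

$$\eta\langle\mu_t-\phi,\hat g_t\rangle=D(\phi\|\mu_t)-D(\phi\|w_t)+\sum_e\mu_t(e)\big(\exp(-\eta\hat g_t(e))-1+\eta\hat g_t(e)\big).$$

The Bregman projection in Line 7 satisfies $D(\phi\|\mu_{t+1})\le D(\phi\|w_t)$. We have $\eta\hat g_t\ge-1$, and $\exp(-x)-1+x\le x^2$ for $x\ge-1$. Moreover $\hat g_t(e)^2\le X_t(e)^2+4$, since $\hat g_t(e)$ is a number in $[0,X_t(e)]$ minus a number in $[1,2]$. By convexity and (A3),

$$D(\phi\|\mu_1)\le D(\mathbf 1_{P^*}\|\mu_1)\le(k+1)(2\log(N+2)+1).$$

By Lemma 4.4, the first term of (6) has expectation at most

$$\frac{3(k+1)\log(N+2)}\eta+\eta T\big(33(N+1)\Lambda^2+4(k+1)\big).$$

*The second term.* For $x\ge0$ we have $x-\eta^{-1}\log(1+\eta x)\le\eta x^2/2$. By Lemma 4.4, this term has expectation at most $\frac{33}2\eta T(N+1)\Lambda^2$.

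*The third term.* Put $W(e)\triangleq\sum_t(\hat g_t(e)-r_t(e))$. Notice that

$$\mathbb E_t\exp\big(\eta(\hat g_t(e)-r_t(e))\big)=(1+\eta\,\mathbb E_tX_t(e))\exp(-\eta\,\mathbb E_tX_t(e))\le1.$$

Hence $\mathbb E\exp(\eta W(e))\le1$, and Jensen's inequality gives $\mathbb E\max_eW(e)^+\le\eta^{-1}\log(|E|+1)$. Since $|\phi|\le k+1$, the third term has expectation at most $2(k+1)\log(N+2)/\eta$.

We add these bounds and use $4(k+1)\le\frac12(N+1)\Lambda^2$. The regret is at most

$$H/\eta+\eta VT+k+1=2\sqrt{HVT}+k+1.$$

Since $2\sqrt{250}<32$, the stated bound follows. •

We now return to guard pages.

**Theorem 4.2.** *For every known additive penalty, every $1\le k\le n$ and every adaptive attacker, Algorithm 1 achieves the following.*

*(a) With at most $k$ guards in expectation in each cycle,*
$$\mathrm{Reg}_k(T)=O\big(\sqrt{knT\log n}\,\log(nT)\big).$$

*(b) With exactly $k$ guards in each cycle,*
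$$\mathrm{Reg}^=_k(T)=O\big(k\sqrt{nT\log n}\,\log(nT)\big).$$

**Proof:** (a) Use the graph of Section 3.3, with $N=n$. Conditions (A1) and (A2) are immediate, and the loss of the path of $d$ is $1+U(d,a)$. Every edge lies on a path with at most two guards. Choose one such path for each edge. Let $\mu_1$ give weight $1/(2|E|)$ to each chosen path and weight $1/2$ to the path without guards. Then (A3) holds, and Theorem 4.1 applies.

(b) Use the interior vertices $(q,i)$ with $1\le q\le k$ and $q\le i\le n-k+q$, in lexicographic order. The vertex $(q,i)$ means that the $q$-th guard is on page $i$. Join $(q,i)$ to $(q+1,j)$ when $i<j$. Join the source to layer $1$ and layer $k$ to the sink. Edges inherit their costs from the underlying pages.

The paths are exactly the placements of $k$ guards. Two nested edges must join the same two layers, so their pages are nested as well. This gives (A2) and the Monge property. Every edge lies on a path, and averaging one path per edge gives (A3). Now apply Theorem 4.1 with $N=k(n-k+1)\le kn$. •

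**Remark 4.1.** Take $k=n$ and let the attacks range over any finite set. The average utility of the best defense in hindsight is at most the mixed min-max value of $U$. Hence the expected average utility is at most that value plus $\epsilon$ after $\tilde O(n^2/\epsilon^2)$ cycles. The robust algorithm of [15] targets the pure min-max value, which is never smaller. •

**Remark 4.2.** Theorem 4.1 also covers a bandit whose $n^2$ arms are the entries of an adversarial $n\times n$ Monge matrix with values in $[0,1]$. Use one layer of vertices for the rows and one for the columns. The regret is then $\tilde O(\sqrt{nT})$, as for a bandit with $n$ arms. •

## 5. LOWER BOUNDS

In this section, the attacker sends at most one request per cycle, of weight one, drawn independently from a fixed distribution. The defender thus observes a single bit. Both lower bounds use the following testing lemma.

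**Lemma 5.1.** *Let $T\ge m\ge8$ and $\epsilon=\frac1{48}\sqrt{m/T}$. Suppose that each defense tests a subset of $\{1,\dots,m\}$. Under each of the laws $\mathbb P_0,\dots,\mathbb P_m$, let the conditional mean of the observed bit depend only on the current defense. Suppose that the means under $\mathbb P_0$ and $\mathbb P_x$ agree unless $x$ is tested, in which case they lie in $[\frac14,\frac34]$ and differ by at most $2\epsilon$. Let $N_x$ be the number of cycles that test $x$. Then every defender satisfies*

$$\frac1m\sum_{x=1}^m\mathbb E_x\Big[T-N_x+\sum_{x'\ne x}N_{x'}\Big]\ge\frac T2.$$

**Proof:** Let $\tau$ be the first cycle at which the total number of tests reaches $2T$, and let $\tau=T$ if there is none. Let $N'_x$ count the tests of $x$ up to $\tau$. In either case, the bracket is at least $T-N'_x$. Also $\sum_xN'_x\le2T+m\le3T$.

Each test of $x$ contributes at most $(2\epsilon)^2/\frac3{16}$ to the relative entropy of $\mathbb P_0$ with respect to $\mathbb P_x$. The chain rule up to $\tau$ and Pinsker's inequality give

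$$\mathbb E_xN'_x\le\mathbb E_0N'_x+T\sqrt{\tfrac{32}3\epsilon^2\,\mathbb E_0N'_x}.$$

By concavity, the average over $x$ is at most $3T/m+T\epsilon\sqrt{32T/m}\le\frac38T+\frac18T$. •

### 5.1 Additive penalties

**Theorem 5.1.** *Let $n\ge8$, $1\le k\le n$ and $T\ge kn$. There is an additive penalty such that every defender, using any number of guards, has $\mathrm{Reg}_k(T)\ge\sqrt{knT}/500$ against some attacker. If $k\le n/8$, the same bound holds for $\mathrm{Reg}^=_k(T)$, even with zero penalty.*

**Proof:** First let $k\le n/8$. Put $m=\lfloor n/k\rfloor$, take $\epsilon$ from Lemma 5.1, and set $c(d)=\epsilon|d|$. Form $k$ disjoint groups of $m$ pages. Let $v$ contain one uniformly random page from each group.

In each cycle, the attacker requests the whole heap with probability $1/4$, requests each single page of $v$ with probability $2\epsilon$, and otherwise sends nothing. Since $T\ge kn$, we have $2k\epsilon\le1/24$. A nonempty defense $d$ catches a request with probability $\frac14+2\epsilon|d\cap v|\in[\frac14,\frac34]$. The expected utility of any $d$ exceeds that of $v$ by at least

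$$\epsilon|d|-2\epsilon|d\cap v|+\epsilon k=\epsilon\,|d\,\triangle\,v|.$$

Fix a group and condition on the pages of $v$ in the other groups. Say that $d$ tests the pages it guards in this group. Let $\mathbb P_0$ be the law in which the single-page request of this group is never sent. Lemma 5.1 shows that the group contributes at least $T/2$ to $\mathbb E\sum_t|d(t)\triangle v|$. Since $km\ge8n/9$, the regret averaged over $v$ is at least

$$\frac{k\epsilon T}2=\frac{k\sqrt{mT}}{96}\ge\frac{\sqrt{knT}}{102}.$$

The comparator $v$ has exactly $k$ guards, and the penalty is constant on such defenses. This proves the statement on $\mathrm{Reg}^=_k$ as well.

For $k>n/8$, apply the construction with $k'=\lfloor n/8\rfloor\ge k/16$ and use $\mathrm{Reg}_k\ge\mathrm{Reg}_{k'}$. •

### 5.2 General penalties

With exactly two guards and an additive penalty, Theorem 4.2 gives regret $\tilde O(\sqrt{nT})$. A general penalty can cancel the savings from uncrossing. The defender must then pay for all of the order $n^2$ degrees of freedom.

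**Proposition 5.1.** *Let $n\ge8$ and $T\ge n^6$. There is a known penalty $c(d)\in[0,1]$, nondecreasing in $d$, such that every defender has $\mathrm{Reg}^=_2(T)\ge n\sqrt T/400$ against some attacker.*

**Proof:** Under $\mathbb P_0$, give each interval probability $1/(4n^2)$, give the whole heap an additional probability $1/4$, and otherwise send nothing. Let $c(d)$ be the probability that $d$ catches a request under $\mathbb P_0$. It lies in $[\frac14,\frac12]$ for nonempty $d$, and every defense has expected utility zero under $\mathbb P_0$.

There are $m=(n-1)(n-2)/2\ge n^2/4$ pairs $x=\{i,j\}$ with $j\ge i+2$. Take $\epsilon$ from Lemma 5.1, and note that $\epsilon\le1/(4n^2)$. To define $\mathbb P_x$, subtract $\epsilon$ from the probabilities of $[i,j]$ and $[i+1,j-1]$, and add $\epsilon$ to those of $[i,j-1]$ and $[i+1,j]$.

If $d$ meets $[i+1,j-1]$, its catching probability is unchanged. Otherwise that probability grows by $\epsilon\mathbf 1\{i,j\in d\}$. So among defenses with two guards, only $x$ is affected, and it improves by $\epsilon$.

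Say that the defense $x$ tests $x$ alone, and that other defenses test nothing. Then $\sum_{x'\ne x}N_{x'}\le T-N_x$. Lemma 5.1 provides an $x$ with $\mathbb E_x[T-N_x]\ge T/4$. The regret under $\mathbb P_x$ is at least $\epsilon T/4\ge n\sqrt T/384$. •

## 6. DISCUSSION AND CONCLUSIONS

For additive penalties, $n\ge8$ and $T\ge kn$, the optimal regret against placements of at most $k$ guards is $\sqrt{knT}$ up to logarithmic factors. The lower bound uses only single-page and whole-heap requests from a fixed distribution. Overlapping requests of arbitrary lengths, chosen adaptively, therefore raise the worst-case regret by at most logarithmic factors.

Two questions remain open. When exactly $k\le n/8$ guards must be deployed, our bounds match in $n$ and $T$ up to logarithms but differ by a factor $\sqrt k$. We also do not know whether the factor $\log(nT)$, which comes from Lemma 4.2, is necessary.
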